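# Can Stable Positional Encodings Express Directed Reachability?

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional encoding (PE) for directed graphs should express directed relations and be stable. We prove that these requirements conflict for every spectral method, already for reachability. We first introduce *stable spectral networks*. Each layer assembles arbitrarily many matrices on $k$-tuples of nodes from earlier features, and applies an arbitrary basis-invariant $\kappa$-Lipschitz function to them. The model contains stably processed Multi-q Magnetic Laplacian PEs, as well as PEs from learned, repeatedly updated and higher-order operators. It computes undirected connectivity at constant depth with polynomial $\kappa$. In contrast, reachability in $n$-node directed acyclic graphs requires depth $\Omega\big(\log n/(k\log\log(n\kappa))\big)$. The bound is unconditional and holds at every width. It is tight up to a constant factor when $k\le\log n$ and $\log\kappa\ge\log^3 n$. We further show that a graph transformer needs $n/\mathrm{polylog}\,n$ layers if its PE has constant depth and order and is computed and read with polynomial Lipschitz constants. As a by-product, directed reachability is not definable in symmetric transitive closure logic with counting.

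## 1 Introduction

Spectral PEs give a graph model global information that message passing would need many rounds to collect. On undirected graphs this information can be extracted stably. For example, the projection onto the kernel of the Laplacian shows which nodes are connected, and a filter with Lipschitz constant $n^2$ computes it.

Circuits and programs are **directed graphs**, and their basic global relation is reachability. Huang, Wang and Li (2025) asked which PEs are good for such graphs and answered in two parts. First, the eigenpairs of Magnetic Laplacians with several potentials (Multi-q Mag-PE) determine the *walk profile*, and hence reachability and directed distances. Second, these eigenpairs should be processed by a basis-invariant, stable network. The first statement concerns exact arithmetic, while the second restricts the decoder. This leaves open whether any PE meets both requirements.

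Showing that one decoding formula is ill-conditioned would not settle the question. A network may choose another operator, round intermediate results, build new operators from them, or work on tuples of nodes. We determine what all these options achieve together. Our contributions are as follows.

- We define **stable spectral networks**, a common model for basis-invariant stable PEs and the equivariant layers that process them (Definition 4.1).
- We prove an **unconditional trade-off** between depth, order and stability for directed reachability (Theorem 4.3). At constant depth and order, the stability constant must be $\exp(n^{\Omega(1)})$.
- We prove a **matching upper bound** (Theorem 4.6). At order one, it is attained by repeatedly computing a Multi-q encoding and rounding the result.
- We show that stable PEs save **at most a polylogarithmic factor** in the depth of a graph transformer for reachability, compared with breadth-first search (Theorem 4.7).

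## 2 Related Works

**Positional encodings for directed graphs.** Geisler et al. (2023) used Magnetic Laplacian eigenvectors as PEs. Huang, Wang and Li (2025) and Huang, Gleich and Li (2025) related several potentials to walk profiles by a Fourier transform. Xie and Wang (2026) build PEs directly from matrix functions of magnetic operators. Stability was formulated by Wang et al. (2022) and Huang et al. (2024).

**Limits of spectral models.** Exact spectral invariants have been compared with Weisfeiler–Leman tests (Zhang et al., 2024; Black et al., 2024). Such comparisons cannot exclude reachability, which the exact invariants determine. Recent limitations concern particular designs: truncated PEs (Flora et al., 2026), rational filters (Bianchi, 2026) and fixed tokenizations (Bechler-Speicher et al., 2026). Sanford et al. (2024) give conditional depth lower bounds for transformers with node identifiers. Our bound covers all operators and filters, including those chosen adaptively.

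**Directed versus undirected reachability.** The two problems have been separated in monadic NP (Ajtai and Fagin, 1990) and in symmetric Datalog (Egri et al., 2008). Neither formalism has counting or linear algebra. Well-conditioned matrix inversion solves directed reachability when there are few paths (Apers and Edenhofer, 2024).

**Origins of the techniques.** Our model is a quantitative analogue of logics with linear-algebraic operators (Dawar and Holm, 2012; Dawar et al., 2019). Grohe et al. (2022) use exact orthogonal intertwiners to certify indistinguishability. Recursive symmetric constructions against transitive closure logics appear in Etessami and Immerman (2000) and Dawar and Ferreira Santos (2021). Our base gadget uses a decay estimate in the style of Combes and Thomas (1973), and our upper bound adapts the recursion of Savitch (1970).

## 3 Preliminaries

**Basic notation.** Logarithms have base 2. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $J$ for an all-ones matrix.

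**Directed graphs.** Graphs are unweighted and loopless, with a node set $\mathcal V$ of size $n\ge2$ and adjacency matrix $A$. A DAG is a directed acyclic graph. The walk profile $\Phi_{u,v}(\ell,j)$ counts walks from $u$ to $v$ with $j$ forward and $\ell-j$ backward steps. We set $\mathrm{reach}(u,v)=1$ if $\Phi_{u,v}(\ell,\ell)>0$ for some $\ell\ge0$, and $0$ otherwise. A model *computes* an integer-valued quantity if its error is always at most $1/3$.

**Magnetic Laplacian and stable processing.** Let $A_q=e^{i2\pi q}A+e^{-i2\pi q}A^\top$ and $L_q=I-D^{-1/2}A_qD^{-1/2}$, where $D$ holds the total degrees. Given $L_q=\mathbf V\,\mathrm{diag}(\lambda)\mathbf V^\dagger$, the stable architecture SPE passes the matrices $\mathbf V\,\mathrm{diag}(\phi(\lambda))\mathbf V^\dagger$ to an equivariant network. Each filter $\phi$ is Lipschitz and equivariant under permutations of the eigenvalues.

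## 4 Can Stable Positional Encodings Express Directed Reachability?

### 4.1 Stable Spectral Networks: a General Model

Fix $n$ and an isomorphism-closed class of graphs on $\mathcal V$. A *feature* is a real function $f^G(\bar x)$ of a graph $G$ in the class and a tuple $\bar x$ of nodes. The tuple may have any fixed length.

**Definition 4.1 (Stable spectral network).** Fix an *order* $k\ge1$ and a *stability constant* $\kappa\ge1$.

A feature has depth $0$ if it takes values in $[0,1]$ and depends only on the equalities and edges among the entries of $\bar x$.

Given features $g_1,\dots,g_c$ of depth at most $\tau$, form the $n^k\times n^k$ matrices
$$M_i(\bar y,\bar z)=g_i^G(\bar x,\bar y,\bar z),\qquad \bar y,\bar z\in\mathcal V^k.$$
Then $f^G(\bar x)=F(M_1,\dots,M_c)$ has depth at most $\tau+1$, provided that
$$|F(M)-F(M')|\le\kappa\max_i\|UM_iU^\top-M_i'\|\tag{1}$$
for every orthogonal matrix $U$ and all inputs $M,M'$ that arise in this way.

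Condition (1) says that $F$ is basis-invariant and Lipschitz. The width $c$ and the computational cost of $F$ are unrestricted. By induction, features are invariant under isomorphisms, and their variables may be reordered, repeated or padded at no cost. Our lower bounds assume (1) only on DAGs. Our upper bounds hold on all directed graphs.

**Proposition 4.2.** *Let $g_1,\dots,g_c$ be features bounded in absolute value by $\rho\ge1$. Each of the following takes $O(1)$ further layers of order $k$, with $\kappa=\mathrm{poly}(\rho,c,n^k)$.*

*(a) Any function of $(g_i(\bar x))_i$ that is $\rho$-Lipschitz in the maximum norm.*

*(b) Any such function of the array $(g_i(\bar x,w))_{i,w}$ that is invariant under permutations of $w\in\mathcal V$.*

*(c) The entries of $\mathbf V\,\mathrm{diag}(\phi(\lambda))\mathbf V^\dagger$ for a Hermitian matrix on $[c]\times\mathcal V^k$ whose blocks have real and imaginary parts among the $g_i$. Here $\phi$ is permutation-equivariant, entrywise bounded by $\rho$, and $\rho$-Lipschitz in the Euclidean norm.*

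*(d) The connectivity relation of an undirected graph whose adjacency matrix is such a block matrix.*

Parts (a) and (b) cover MLPs, message passing, softmax attention and matrix products. Part (c) covers SPE on Multi-q Mag-PE with any set of potentials. It also covers matrix-valued potentials, learned Laplacians, and singular value decompositions through $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Part (d) shows that undirected connectivity needs only order one, constant depth and polynomial $\kappa$.

### 4.2 The Limitation of All Stable Spectral PEs

**Theorem 4.3.** *If a stable spectral network of order $k$, depth $T\ge1$ and stability constant $\kappa$ computes reachability on all $n$-node DAGs, then*
$$kT>\frac{\log n}{6\log\log(n\kappa)+24}.$$

For fixed $k$ and $T$, this forces $\kappa\ge\exp(n^{\Omega(1)})$. In particular, no choice of potentials gives Multi-q Mag-PE a constant-depth SPE decoder for reachability with polynomial Lipschitz constants.

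*Proof Sketch.* We construct two layered DAGs on $O(m^2)$ nodes, with a source-to-sink path in only one of them. That path crosses a region in which eigenvectors decay exponentially. Consequently one edge set is carried to the other, up to error $2^{1-m}$, by a *virtual permutation*: a linear combination of node permutations that acts orthogonally on tuples of every length.

We then substitute the two graphs into themselves. Edges become copies of the connected graph, and non-edges between consecutive layers become copies of the other one. After $k$ substitutions, a virtual permutation nearly matches the two results on $k$-tuples. If the entries of a tuple lie in one copy, the tuple behaves like a single edge of the outer graph. Otherwise every copy holds fewer than $k$ entries, and induction applies.

By (1), each layer therefore uncovers at most $k$ further levels of the substitution. A graph with $kT$ levels defeats the network, and it has only $m^{O(kT)}$ nodes. Appendices A.2–A.4 give the full proof. ∎

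The same construction has two further consequences.

**Corollary 4.4.** *Theorem 4.3 holds, with numerator $\log(n/2)$, for directed shortest path distance, longest path distance, and shortest path distance in the underlying undirected graph. This remains true if only reachable pairs are queried.*

The logic $\mathrm{STC{+}C}$ extends first-order logic by counting and by connectivity in definable undirected graphs on tuples of nodes and numbers (see Grohe et al., 2013).

**Corollary 4.5.** *Directed reachability is not definable in $\mathrm{STC{+}C}$, even on DAGs.*

### 4.3 A Matching Upper Bound

**Theorem 4.6.** *There is an absolute constant $C$ such that, for all integers $k\ge1$ and $\ell\ge2$, reachability is computed exactly at order $k$ with*
$$T\le2\left\lceil\frac{2\log n}{k\log\ell}\right\rceil,\qquad\kappa\le n^{Ck\ell}.$$
*Hence, for $k\le\log n$ and $\log\kappa\ge\log^3n$, the least depth that computes reachability is, as $n\to\infty$,*
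$$\Theta\left(\left\lceil\frac{\log n}{k\log\log\kappa}\right\rceil\right).$$

At order one, the network starts from $B=I+A$ and repeats the entrywise update $B\leftarrow\min(1,B^\ell)$. Put $B_q=e^{i2\pi q}B+e^{-i2\pi q}B^\top$. The Fourier formula of Huang, Wang and Li (2025) gives
$$B^\ell=\frac1{\ell+1}\sum_{j=0}^{\ell}e^{-i2\pi q_j\ell}B_{q_j}^\ell,\qquad q_j=\frac{j}{2(\ell+1)}.$$
Each round is thus an unnormalized Multi-q encoding of the current graph, followed by rounding. In the stated range, this **iterated** use of multiple potentials has optimal depth among all order-one stable spectral networks, up to a constant factor.

### 4.4 Graph Transformers with Stable PEs Need Nearly Linear Depth

In practice a PE is computed once and passed to a backbone with one state per node. Let $(s,t)$ be the queried pair. Let $p(v,w)$ be a vector of features of $(s,t,v,w)$, which includes both absolute and relative PEs. An *$R$-round backbone* sets $h_v^0=0$ and
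$$h_v^{r+1}=\Psi_r\big(\{\!\{(h_v^r,h_w^r,p(v,w),\mathrm{tp}(s,t,v,w)):w\in\mathcal V\}\!\}\big),$$
and outputs the scalar $h_t^R$. Here $\mathrm{tp}$ lists the equalities and edges among its arguments, and each $\Psi_r$ is an arbitrary function of a multiset. Message passing, global attention and pooling all have this form.

The backbone has *sensitivity* $\Lambda\ge1$ if, for fixed $(G,s,t)$, its output is a $\Lambda$-Lipschitz function of the array $p$ in the maximum norm.

**Theorem 4.7.** *Let $p$ have order $k$, depth $T\ge1$ and stability constant $\kappa$. If an $R$-round backbone of sensitivity $\Lambda$ computes reachability on all $n$-node DAGs, then*
$$R>\frac{n}{8\,\big(210\,kT\log(n\kappa\Lambda)\big)^{3kT}}.$$
*If we assume only that each $\Psi_r$ is $\kappa$-Lipschitz in the maximum norm, then*
$$R>\frac{n^{1/(3kT+1)}}{420\,kT\log(n\kappa)}.$$

For constant $k,T$ and polynomial $\kappa,\Lambda$, the first bound is $n/\mathrm{polylog}\,n$. Breadth-first search takes $n$ rounds with no PE. For undirected connectivity, one round suffices by Proposition 4.2(d).

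**Limitations.** The bounds concern worst-case graphs and equivariant models. They do not cover node identifiers, random features, raw eigenvectors or unstable hard truncations of the spectrum, and they do not separate complexity classes. For constant $k$ and sufficiently large polynomial $\kappa$, Theorems 4.3 and 4.6 differ by a factor of order $\log\log n$.

## 5 Conclusion

Stable spectral methods compute undirected connectivity at constant depth, but cannot do so for directed reachability. Changing the operator, adding potentials or passing to any fixed higher order does not remove the obstruction. Recomputing the encoding after nonlinear rounding does, and Theorems 4.3 and 4.6 bound how often this must be done.

## References

- M. Ajtai, R. Fagin. Reachability is harder for directed than for undirected finite graphs. *J. Symbolic Logic*, 1990.
- S. Apers, R. Edenhofer. Directed st-connectivity with few paths is in quantum logspace. arXiv:2408.12473, 2024.
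- M. Bechler-Speicher et al. Lost in tokenization: fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.
- F. M. Bianchi. Reachability is not enough: diagnosing long-range behavior in GNNs. arXiv:2609.33674, 2026.
- M. Black et al. Comparing graph transformers via positional encodings. *ICML*, 2024.
- J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- A. Dawar, F. Ferreira Santos. Separating LREC from LFP. arXiv:2107.05296, 2021.
- A. Dawar, E. Grädel, W. Pakusa. Approximations of isomorphism and logics with linear-algebraic operators. *ICALP*, 2019.
- A. Dawar, B. Holm. Pebble games with algebraic rules. *ICALP*, 2012.
- L. Egri, B. Larose, P. Tesson. Directed st-connectivity is not expressible in symmetric Datalog. *ICALP*, 2008.
- J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
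- S. Geisler et al. Transformers meet directed graphs. *ICML*, 2023.
- M. Grohe, B. Grußien, A. Hernich, B. Laubner. L-recursion and a new logic for logarithmic space. *LMCS*, 2013.
- M. Grohe, G. Rattan, T. Seppelt. Homomorphism tensors and linear equations. *ICALP*, 2022.
- Y. Huang et al. On the stability of expressive positional encodings for graphs. *ICLR*, 2024.
- Y. Huang, D. F. Gleich, P. Li. Powers of magnetic graph matrix: Fourier spectrum, walk compression, and applications. arXiv:2506.07343, 2025.
- Y. Huang, H. Wang, P. Li. What are good positional encodings for directed graphs? *ICLR*, 2025. arXiv:2407.20912.
- C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. *NeurIPS*, 2024.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.
- H. Wang, H. Yin, M. Zhang, P. Li. Equivariant and stable positional encoding for more powerful graph neural networks. *ICLR*, 2022.
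- J. Xie, Y. Wang. Eigenbasis-independent learnable spectral positional encodings for directed graphs via Hermitian block Krylov subspaces. arXiv:2607.07032, 2026.
- B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.

## Appendix A: Deferred Proofs

Throughout, $N=n^k$.

### A.1 Proof of Proposition 4.2

Let $\Delta$ denote the maximum on the right of (1).

**(a)** Take $M_i=g_i(\bar x)J$. Comparing traces gives $|g_i-g_i'|\le\Delta$.

**(b)** Use (a) to form the diagonal matrices $M_i$ with entries $g_i(\bar x,y_1)$. Write $g(w)=(g_i(\bar x,w))_i$. Then
$$cN\Delta^2\ge\sum_i\|UM_i-M_i'U\|_F^2=n^{k-1}\sum_{w,w'}S_{ww'}\|g(w)-g'(w')\|^2,$$
where $S_{ww'}=n^{1-k}\sum_{y_1=w,\;z_1=w'}U_{\bar z\bar y}^2$ is doubly stochastic. By Birkhoff's theorem, some permutation of $\mathcal V$ matches the two arrays within $\sqrt{cn}\,\Delta$.

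**(c)** This is a version of the stability estimate of Huang et al. (2024). For orthonormal bases $(v_i),(v_j')$ and real $a_i,a_j'$,
$$\Big\|\sum_ia_iv_iv_i^\dagger-\sum_ja_j'v_j'v_j'^\dagger\Big\|_F^2=\sum_{i,j}|a_i-a_j'|^2\,|v_i^\dagger v_j'|^2.\tag{2}$$
Equivariance under a transposition gives $|\phi_i(\lambda)-\phi_j(\lambda)|\le\rho|\lambda_i-\lambda_j|$. Hence
$$|\phi_i(\lambda)-\phi_j(\lambda')|\le\rho|\lambda_i-\lambda_j'|+\rho|\lambda_j'-\lambda_j|+|\phi_j(\lambda)-\phi_j(\lambda')|.$$
Sort both spectra. By (2) and the Hoffman–Wielandt inequality, the filtered matrix is a $3\rho$-Lipschitz function of the Hermitian input in Frobenius norm. Filtering also commutes with conjugation by $I_c\otimes U$.

An entry is the trace of the filtered matrix against a matrix unit. The blocks of this unit are depth-0 features of the queried tuples, and we include them among the inputs. This gives (1) with $\kappa=O(\rho cN)$ for the real and imaginary parts.

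**(d)** Build the combinatorial Laplacian using (a) and (b), applying the proof of (b) to $\mathcal V^k$ for the row sums. The graph has $\nu=cN$ nodes, so its nonzero Laplacian eigenvalues are at least $\nu^{-2}$. The filter $\max(0,1-\nu^2|\lambda|)$ gives the kernel projection. Its entries are at least $1/\nu$ within a component and $0$ between components. Finally apply $x\mapsto\min(1,\nu x)$. ∎

### A.2 The Base Gadget

For a finite group $\Gamma$ and $Z=\sum_\gamma z_\gamma\gamma\in\mathbb R[\Gamma]$, put $Z^*=\sum_\gamma z_\gamma\gamma^{-1}$. Call $Z$ a *virtual permutation* if $Z^*Z=1$ and $\sum_\gamma z_\gamma=1$. Virtual permutations form a group. For every finite $\Gamma$-set $\Omega$, they act orthogonally on $\mathbb R^\Omega$ and commute with all $\Gamma$-invariant matrices. They act as the identity when $\Gamma$ acts trivially.

Fix an integer $m\ge1$, and put $\varepsilon=2^{1-m}$ and $L=2m+4$. On $X=\mathbb Z_{4m}\times\{+,-\}$ define two symmetric $0/1$ matrices:

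- $C$ joins $(j,\sigma)$ to $(j\pm1,\sigma)$.
- $Q$ is the permutation matrix that fixes $(j,\sigma)$ for $-m\le j<m$ and sends it to $(j,-\sigma)$ for $m\le j<3m$.

On $\widehat X=X\times[4]$, let $\widehat K=C\otimes I_4+Q\otimes J_4$. This is a symmetric $0/1$ matrix with all row sums equal to $6$.

Take disjoint layers
$$X_0=\{s\},\quad X_1=X,\quad X_2,\dots,X_{L-2}=\widehat X,\quad X_{L-1}=X,\quad X_L=\{t\}.$$
The elements of $P=\bigsqcup_{i=1}^LX_{i-1}\times X_i$ are called *slots*. Define edge sets $E^1,E^0\subseteq P$ by the biadjacency matrices
$$B_1=e_{(0,+)}^\top,\quad B_2=I\otimes\mathbf 1_4^\top,\quad B_3=\dots=B_{L-2}=\widehat K,\quad B_{L-1}=I\otimes\mathbf 1_4,$$
with $B_L=e_{(2m,+)}$ for $E^1$ and $B_L=e_{(2m,-)}$ for $E^0$.

A path from $s$ to $t$ must move from $0$ to $2m$ in $\mathbb Z_{4m}$ in exactly $2m$ steps of $\widehat K$. Every such step must use $C$, which preserves the sign. So $E^1$ contains an $s$–$t$ path and $E^0$ does not.

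Let $\Gamma=\prod_i\mathrm{Sym}(X_i)$, and let $\Pi^b$ be the coordinate projection of $\mathbb R^P$ onto $\mathbb R^{E^b}$.

**Lemma A.1.** *There is a virtual permutation $Z\in\mathbb R[\Gamma]$ with $\|Z\Pi^1Z^*-\Pi^0\|\le\varepsilon$.*

*Proof.* **Step 1: a reflection.** Let $K=C+4Q$. It preserves the span of the vectors $o_j=(e_{(j,+)}-e_{(j,-)})/\sqrt2$, since
$$Ko_j=o_{j-1}+o_{j+1}\pm4o_j,$$
with the plus sign exactly for $-m\le j<m$. Let $\Theta$ project onto the nonpositive spectral subspace of $K$ within this span.

For $r<m$, the vector $C^ro_0$ is supported on $|j|<m$. Thus $(K-4I)^mo_0=C^mo_0$, which has norm at most $2^m$. On the range of $\Theta$, all eigenvalues of $K-4I$ have absolute value at least $4$. Hence $\|\Theta o_0\|\le2^{-m}$. In the same way, $(K+4I)^mo_{2m}=C^mo_{2m}$ gives $\|(I-\Theta)o_{2m}\|\le2^{-m}$.

The orthogonal matrix $O=I-2\Theta$ therefore commutes with $K$, fixes $\mathbf 1$, and satisfies
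$$\|Oe_{(0,+)}-e_{(0,+)}\|\le\varepsilon,\qquad\|Oe_{(2m,+)}-e_{(2m,-)}\|\le\varepsilon.\tag{3}$$

Put $\bar J=J_4/4$ and $\widehat O=O\otimes\bar J+I\otimes(I-\bar J)$. This orthogonal matrix commutes with $\widehat K=K\otimes\bar J+C\otimes(I-\bar J)$. Let $U_i$ be $1$, $O$ or $\widehat O$ according as $X_i$ is a singleton, $X$ or $\widehat X$. Then every $U_i$ fixes $\mathbf 1$, and
$$U_{i-1}B_iU_i^\top=B_i\qquad(2\le i\le L-1).\tag{4}$$

**Step 2: extension to slots.** Fix $2\le i\le L-1$. On $X_{i-1}\times X_i$ the projections $\Pi^1,\Pi^0$ coincide; call them $\Pi$. Let $\mathcal W$ be the space of functions $w(x,y)=f(x)+g(y)$. Define
$$(\mathcal Uw)(x,y)=(U_{i-1}f)(x)+(U_ig)(y).$$
This is well defined because the $U_i$ fix constants. The matrix $B_i$ has constant row sums $d^+$ and constant column sums $d^-$, so
$$\|\Pi w\|^2=d^+\|f\|^2+2f^\top B_ig+d^-\|g\|^2.$$
By (4), $\|\Pi\mathcal Uw\|=\|\Pi w\|$. Hence $\Pi w\mapsto\Pi\mathcal Uw$ is a well-defined linear isometry, and it extends to an orthogonal map of the range of $\Pi$. The same argument applies to $I-\Pi$, with $J-B_i$ in place of $B_i$. The direct sum $Z^{(i)}$ of the two extensions commutes with $\Pi$ and equals $\mathcal U$ on $\mathcal W$.

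For $i=1$ and $i=L$, identify the slots with $X$ and put $Z^{(i)}=O$. Unit vectors satisfy $\|vv^\top-ee^\top\|\le\|v-e\|$. So by (3), $\bigoplus_iZ^{(i)}$ conjugates $\Pi^1$ to within $\varepsilon$ of $\Pi^0$.

**Step 3: realization in the group algebra.** Let $S_i$ be the sum-zero subspace of $\mathbb R^{X_i}$. As representations of $\Gamma$,
$$\mathbb R^{X_{i-1}\times X_i}\cong\mathbb R\oplus S_{i-1}\oplus S_i\oplus(S_{i-1}\otimes S_i).$$
The map $Z^{(i)}$ acts as $1,U_{i-1},U_i$ on the first three summands. It therefore acts orthogonally on the fourth. In particular, both occurrences of $S_i$ in $\mathbb R^P$ carry the same map.

The nonzero representations among $\mathbb R$, the $S_i$ and the $S_{i-1}\otimes S_i$ are absolutely irreducible and pairwise non-isomorphic. Since $\Gamma$ is a product of symmetric groups, $\mathbb R[\Gamma]$ is the direct sum of the full real matrix algebras of its irreducible representations, with $*$ acting as transposition. Choose $Z$ to have the prescribed components on the representations above and the identity on all others. ∎

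### A.3 Substitution Hides the Difference from Longer Tuples

Let $X^\circ=X_1\sqcup\dots\sqcup X_{L-1}$. Define
$$\mathcal I_0=\{o\},\qquad\mathcal I_h=X^\circ\sqcup(P\times\mathcal I_{h-1}).$$
We define DAGs $H_h^1,H_h^0$ with *terminals* $s,t$ and *interior* $\mathcal I_h$. The graph $H_0^1$ is $s\to o\to t$, and $H_0^0$ has no edges. To obtain $H_h^b$, place on each slot $p=(x,y)$ a copy of $H_{h-1}^1$ if $p\in E^b$, and a copy of $H_{h-1}^0$ otherwise. This copy has terminals $x,y$ and interior $\{p\}\times\mathcal I_{h-1}$.

By induction, $s$ reaches $t$ in $H_h^b$ exactly when $b=1$. The base gadget has $2+48m+64m^2$ nodes and $16m+512m^2+2048m^3$ slots. These sum to at most $(14m)^3$, so
$$|\mathcal I_h|+2\le(14m)^{3h}\qquad(h\ge1).\tag{5}$$

The copies of $\mathcal I_j$ inside $\mathcal I_h$ are called *$j$-cells*. They are pairwise disjoint. A $j$-cell has *label* $b$ if it carries a copy of $H_j^b$.

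Fix $j$. Let $\Gamma_0$ be trivial and $\Gamma_d=(\Gamma_{d-1})^P\rtimes\Gamma$. This group acts on $\mathcal I_{j+d}$: the subgroup $\Gamma$ permutes $X^\circ$ and $P$, and the $p$-th copy of $\Gamma_{d-1}$ acts on $\{p\}\times\mathcal I_{j+d-1}$. With $s,t$ fixed, the action permutes the $j$-cells together with their terminals, and preserves the $\mathcal I_j$-coordinate.

**Lemma A.2.** *For every $d\ge0$ there is a virtual permutation $Z_d\in\mathbb R[\Gamma_d]$ with the following property. For $1\le i\le r\le d$, let $D_i^b$ be the coordinate projection onto those tuples in $(\mathcal I_{j+d})^r$ whose $i$-th entry lies in a $j$-cell with label $1$ in $H_{j+d}^b$. Then*
$$\|Z_dD_i^1Z_d^*-D_i^0\|\le2^d\varepsilon.$$

*Proof.* Take $Z_0=1$. For $d\ge1$, write $u=Z_{d-1}$ and $\mathcal I'=\mathcal I_{j+d-1}$, and call the sets $\{p\}\times\mathcal I'$ *children*. Let $u_p$ be the copy of $u$ in the $p$-th factor of $(\Gamma_{d-1})^P$. These copies commute. Define
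$$W_b=\prod_{p\in E^b}u_p,\qquad Z_d=W_0^*ZW_1,$$
with $Z$ from Lemma A.1. Fix $i,r$ and put $Y^b=W_bD_i^bW_b^*$. It suffices to show that $\|ZY^1Z^*-Y^0\|\le2^d\varepsilon$.

Write $\widetilde D^b$ for the projection corresponding to $D_i^b$ on tuples within one child that carries $H_{j+d-1}^b$. We split the $r$-tuples into two $\Gamma_d$-invariant sets.

**Case 1: all entries lie in one child.** These tuples form the set $P\times(\mathcal I')^r$. The element $u_p$ acts as $u$ on the $p$-th block and as the identity on the others. Thus
$$Y^b=I\otimes\widetilde D^0+\Pi^b\otimes(u\widetilde D^1u^*-\widetilde D^0).$$
The element $Z$ acts only on the first tensor factor. A difference of two orthogonal projections has norm at most $1$. By Lemma A.1, the error on this set is at most $\varepsilon$.

**Case 2: all other tuples.** Each child now contains at most $d-1$ entries. Let $D^\varnothing$ be defined like $D_i^b$, but with $H_{j+d-1}^0$ placed on every child. This projection is $\Gamma$-invariant, so it commutes with $Z$.

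Partition the tuples into blocks by recording, for each entry, either its value in $X^\circ$ or the child containing it. The space of a block is a tensor product over children. Both $Y^b$ and $D^\varnothing$ preserve each block, and $W_b$ acts factor by factor.

The difference $Y^b-D^\varnothing$ vanishes on a block unless entry $i$ lies in a child $p\in E^b$. In that case it equals $(u\widetilde D^1u^*-\widetilde D^0)\otimes I$, where the first factor involves at most $d-1$ entries. By induction, $\|Y^b-D^\varnothing\|\le2^{d-1}\varepsilon$ for both values of $b$. The error on this set is therefore at most $2^d\varepsilon$. ∎

### A.4 Proof of Theorem 4.3 and Its Corollaries

A *host* is a DAG with a set of ordered node pairs, called *sockets*, whose addition as edges leaves it acyclic. Put $h=kT$ and attach a copy of $\mathcal I_h$ to every socket, with the ends of the socket as terminals. Let $\mathcal V$ be the resulting set of $n$ nodes.

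A *$j$-labeling* $a$ assigns an arbitrary bit to each $j$-cell. The DAG $G(a)$ consists of the host edges and, on each $j$-cell, the copy of $H_j^1$ or $H_j^0$ specified by $a$. For $j'\ge j$, every $j'$-labeling induces a $j$-labeling with the same graph.

Call a feature $f$ *$(j,\delta)$-local* if
$$|f^{G(a)}(\bar x)-f^{G(a')}(\bar x)|\le\delta$$
whenever the $j$-labelings $a,a'$ agree on all cells that contain an entry of $\bar x$. Such a feature is also $(j',\delta)$-local for $j\le j'\le h$.

**Lemma A.3.** *For $0\le\tau\le T$, every feature of depth at most $\tau$ is $(k\tau,\delta_\tau)$-local, where*
$$\delta_\tau=16^k\varepsilon\,(3\kappa n^{k+1})^\tau.$$

*Proof.* Taking $U=I$ in (1) shows inductively that any two values of a feature of depth at most $\tau$ differ by at most $(\kappa N)^\tau$.

Every non-host edge is incident with the node of a $0$-cell, and its presence is determined by the label of that cell. This proves the case $\tau=0$.

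Assume the claim for $\tau<T$, and put $j=k\tau$. Let $f=F(M_1,\dots,M_c)$ be built from features of depth at most $\tau$. Fix $\bar x$. First consider two $(j+k)$-labelings that differ on a single cell $\mathcal C$ containing no entry of $\bar x$. Let $a^1,a^0$ be the induced $j$-labelings, where the superscript is the label of $\mathcal C$.

Let $\Gamma_k$ act on $\mathcal C$ and fix all other nodes. Then $\gamma G(a)=G(\gamma a)$ for every $j$-labeling $a$. Let $U$ be the orthogonal matrix by which $Z_k$ acts on $\mathbb R^{\mathcal V^k}$.

**Label projections.** Let $D_i^b$ now project onto the tuples in $\mathcal V^k$ whose $i$-th entry lies in a $j$-cell with $a^b$-label $1$. Split $\mathcal V^k$ into blocks by recording which entries lie in $\mathcal C$ and the values of all other entries. If entry $i$ lies outside $\mathcal C$, then $D_i^1$ and $D_i^0$ are the same scalar on the block. Otherwise Lemma A.2 applies. Hence $\|UD_i^1U^\top-D_i^0\|\le2^k\varepsilon$.

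For $\alpha\in\{0,1\}^k$, put
$$D_\alpha^b=\prod_{\alpha_i=1}D_i^b\prod_{\alpha_i=0}(I-D_i^b).$$
Telescoping gives
$$\|UD_\alpha^1U^\top-D_\alpha^0\|\le k2^k\varepsilon.\tag{6}$$

**Input matrices.** Let $g$ be one of the input features, and let $g_0$ be any one of its values. Let $M^b$ be its matrix on $G(a^b)$. Given $\alpha,\beta\in\{0,1\}^k$ and $\bar y,\bar z\in\mathcal V^k$, let $a_*$ be the $j$-labeling that equals $1$ exactly on the following cells:

- those containing some $y_i$ with $\alpha_i=1$;
- those containing some $z_i$ with $\beta_i=1$;
- those containing an entry of $\bar x$ and having label $1$ in $a^1$, or equivalently in $a^0$.

Define $Y_{\alpha\beta}(\bar y,\bar z)=g^{G(a_*)}(\bar x,\bar y,\bar z)-g_0$. This matrix is independent of $b$ and has norm at most $N(\kappa N)^\tau$.

Replacing $(\bar y,\bar z)$ by $(\gamma\bar y,\gamma\bar z)$ replaces $a_*$ by $\gamma a_*$, for every $\gamma\in\Gamma_k$. Since $g$ is isomorphism-invariant and $\gamma$ fixes $\bar x$, the matrix $Y_{\alpha\beta}$ is $\Gamma_k$-invariant. So $U$ commutes with $Y_{\alpha\beta}$, and also with $J$. Set
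$$\widetilde M^b=g_0J+\sum_{\alpha,\beta}D_\alpha^bY_{\alpha\beta}D_\beta^b.$$
At the entry $(\bar y,\bar z)$, the projections select exactly one pair $(\alpha,\beta)$. For this pair, $a_*$ agrees with $a^b$ on every cell that meets $(\bar x,\bar y,\bar z)$. The induction hypothesis gives $\|M^b-\widetilde M^b\|\le N\delta_\tau$. Using (6) and $2k\le2^k$, we obtain
$$\|UM^1U^\top-M^0\|\le2N\delta_\tau+4^k\cdot2k2^k\varepsilon\cdot N(\kappa N)^\tau\le3N\delta_\tau.$$

**The output.** The same $U$ works for all input features. By (1), changing the label of $\mathcal C$ changes $f(\bar x)$ by at most $3\kappa N\delta_\tau$. Any two $(j+k)$-labelings that agree on the cells meeting $\bar x$ are joined by at most $n$ such changes. The total is at most $3\kappa nN\delta_\tau=\delta_{\tau+1}$. ∎

*Proof of Theorem 4.3.* We may assume $kT\le\log n$. Put $\mu=\log(n\kappa)\ge1$ and choose
$$m=\big\lceil4k+4+T\log(3\kappa n^{k+1})\big\rceil.$$
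Then $\delta_T\le1/8$, and
$$m\le4k+5+2T+T\log\kappa+2kT\log n\le14\mu^2.$$

Suppose that $n\ge(14m)^{3kT}$. Take an edgeless host with one socket $(s,t)$. By (5), we can add isolated host nodes so that there are exactly $n$ nodes in total. The only $h$-cell contains neither $s$ nor $t$. By Lemma A.3, its two labels give outputs at $(s,t)$ that differ by at most $1/8$. But its label equals $\mathrm{reach}(s,t)$, so the outputs must differ by at least $1/3$.

Therefore $n<(14m)^{3kT}\le(14\mu)^{6kT}$. Taking logarithms proves the theorem. ∎

*Proof of Corollary 4.4.* The nodes of $H_h^b$ have levels such that every edge raises the level by one, with $s$ at level $0$ and $t$ at level $2L^h$. Add to the host a directed $s$–$t$ path of length $2L^h+1$. This at most doubles the number of nodes before padding. Both the directed and the undirected distance from $s$ to $t$ are now $2L^h+1-b$.

For longest paths, add the edge $s\to t$ instead. The longest path then has length $2L^h$ if $b=1$, and length $1$ if $b=0$. In each case the preceding proof gives $n<2(14\mu)^{6kT}$. ∎

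*Proof of Corollary 4.5.* Fix a formula, and let $k\ge1$ bound the number of node coordinates in its connectivity operators. For each subformula and each value of its free number variables, we compute its truth value as a feature. There are polynomially many such values.

Connectives and quantifiers over numbers use Proposition 4.2(a). Counting and quantifiers over nodes use (a) and (b). A connectivity operator uses (d), with the number coordinates as block indices and with unused node coordinates ignored. The result has constant order, constant depth and polynomial $\kappa$. By Theorem 4.3, it cannot compute reachability for large $n$. ∎

### A.5 Proof of Theorem 4.6

Let $\theta(x)=\min(1,x)$. Given a $0/1$ matrix $B_0$, define $B_{e+1}(u,v)=\theta(B_e^\ell(u,v))$. If $B_0=I+A$, then $B_e$ records reachability within $\ell^e$ steps. It suffices to compute $B_d$ from $B_0$ in two layers, where $d=\lceil k/2\rceil$.

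View $\mathbb R^{\mathcal V^k}$ as a tensor product of $k$ registers. We use the following matrices:

- $\bar J_i$ acts as $J/n$ on register $i$;
- $D_{ij}$ projects onto the tuples with $y_i=y_j$;
- $S_{ij}$ swaps registers $i$ and $j$;
- $E$ acts as $e_ve_u^\top$ on register $2d-1$ and as $J/n$ on every other register.

Their entries are depth-0 features. Write $B^{[i]}$ for $B$ acting on register $i$, and put
$$X_e=\bar J_1\cdots\bar J_{2e}\,B_e^{[2e+1]}\qquad(0\le e\le d-1).$$
The first layer forms $X_0$ by Proposition 4.2(a), with $\kappa=1$.

The second layer evaluates the following recursion inside its function $F$. For $e<d-1$, set $(r,j,i)=(2e+1,2e+2,2e+3)$. Direct multiplication gives
$$Y_e:=n\,\bar J_rD_{ri}X_e^\ell D_{rj}\bar J_r=\bar J_1\cdots\bar J_r\,\mathrm{diag}\big(B_e^\ell(y_i,y_j)\big).$$
This matrix is symmetric. Applying $\theta$ to its eigenvalues replaces $B_e^\ell$ by $B_{e+1}$ on the right. It follows that
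$$X_{e+1}=n\,\bar J_j\,\theta(Y_e)\,S_{ij}\bar J_j.$$
The layer outputs $\theta(\mathrm{tr}(X_{d-1}^\ell E))=B_d(u,v)$.

Every matrix operation here commutes with simultaneous orthogonal conjugation, and the trace is invariant. On actual inputs, $\|X_e\|\le n$, while $\theta(Y_e)$ and the four auxiliary types of matrix have norm at most $1$. By (2), $\theta$ is $1$-Lipschitz on symmetric matrices in Frobenius norm. Telescoping the products shows that each step multiplies Frobenius errors by at most $n^{O(\ell)}$. The final trace and the conversion from operator norm cost a factor $n^{O(\ell+k)}$. Thus (1) holds with $\kappa\le n^{Ck\ell}$.

For the last assertion, take $\ell=\lfloor\log\kappa/(Ck\log n)\rfloor$. The hypotheses give $\ell\ge(\log\kappa)^{1/3}/C-1$, so $\log\ell=\Omega(\log\log\kappa)$. The matching lower bound follows from Theorem 4.3 and the fact that depth $0$ does not suffice. ∎

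### A.6 Proof of Theorem 4.7

Clearly $R\ge1$. Choose
$$m=\big\lceil4k+4+T\log(3\kappa n^{k+1})+\log\Lambda\big\rceil\le15\,kT\log(n\kappa\Lambda),$$
so that $\Lambda\delta_T\le1/8$. We derive a contradiction from $n\ge8R(14m)^{3kT}$.

**The host.** Take layers $Y_0=\{s\}$, $Y_g=\{(g,+),(g,-)\}$ for $1\le g\le2R$, and $Y_{2R+1}=\{t\}$. The host has no edges. For $0\le g\le2R$, the pairs in $Y_g\times Y_{g+1}$ are the sockets of *gap* $g$. There are $8R$ sockets, so by (5) we can pad to $n$ nodes.

Let the $h$-labeling $a^1$ equal $1$ exactly on the sockets
$$(s,(1,+)),\qquad((g,\pm),(g+1,\pm))\ \text{ for }1\le g<2R,\qquad((2R,+),t),$$
where the two signs in the middle family agree. Obtain $a^0$ by replacing the last socket with $((2R,-),t)$. Then $s$ reaches $t$ in $G(a^1)$ but not in $G(a^0)$.

**Replacing the PE.** Let $\tilde p(a;v,w)$ be the value of $p(v,w)$ after setting to $0$ the labels of all $h$-cells that contain neither $v$ nor $w$. This operation leaves $\mathrm{tp}(s,t,v,w)$ unchanged. By Lemma A.3, using $\tilde p$ in place of $p$ changes each output by at most $\Lambda\delta_T\le1/8$. We show that the two outputs with $\tilde p$ are equal. The true outputs then differ by at most $1/4$, a contradiction.

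**Symmetries.** A sign vector $\sigma\in\{\pm\}^{2R}$ acts by swapping the two nodes of each layer where it is negative, and by permuting the $h$-cells accordingly. Isomorphism invariance gives
$$\tilde p(\sigma a;\sigma v,\sigma w)=\tilde p(a;v,w),\tag{7}$$
and the same holds for $\mathrm{tp}$.

For $0\le g\le2R$, give *position* $\pi(v)=g$ to the nodes of $Y_g$ and of the cells in gap $g$. Give $t$ position $2R$ and the padding nodes position $0$. Every $\sigma$ preserves positions. Its action at position $g$ depends only on its coordinates $g$ and $g+1$, where these exist.

For $0\le i\le2R$, let $\sigma^i$ swap exactly the layers $Y_g$ with $i<g\le2R$. Then $\sigma^ia^1$ agrees with $a^0$ outside gap $i$.

**Claim.** *Run the backbone with $\tilde p$. For $0\le r\le R$ and $|i-\pi(v)|>r$, the state of $v$ in $G(a^1)$ after $r$ rounds equals that of $\sigma^iv$ in $G(a^0)$.*

The case $r=0$ is trivial. Assume the claim for $r<R$, and let $|i-\pi(v)|>r+1$. For each position $g$, put $i_g=i$ if $|g-\pi(v)|\le1$. Otherwise let $i_g$ be an element of $\{0,2R\}$ farthest from $g$. In both cases $|i_g-g|>r$.

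The map $\beta(w)=\sigma^{i_{\pi(w)}}w$ is a bijection of $\mathcal V$, with $\beta(v)=\sigma^iv$. By induction it preserves the states after $r$ rounds.

Fix $w$. There is a sign vector $\sigma$ that acts like $\sigma^i$ at position $\pi(v)$ and like $\sigma^{i_{\pi(w)}}$ at position $\pi(w)$. If the positions differ by at most one, take $\sigma^i$. Otherwise the two requirements involve disjoint coordinates.

The labeling $\sigma a^1$ agrees with $a^0$ on gaps $\pi(v)$ and $\pi(w)$. By (7) and the definition of $\tilde p$,
$$\tilde p(a^1;v,w)=\tilde p(a^0;\beta(v),\beta(w)),$$
and likewise for $\mathrm{tp}$. The two multisets passed to $\Psi_r$ are therefore equal, which proves the claim.

Taking $r=R$, $v=t$ and $i=0$ shows that the outputs agree. Hence $n<8R(14m)^{3kT}$, which gives the first bound.

If every $\Psi_r$ is $\kappa$-Lipschitz, we may take $\Lambda=\kappa^R$. Then $\log(n\kappa\Lambda)\le2R\log(n\kappa)$, and the first bound gives
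$$n<\big(420\,kTR\log(n\kappa)\big)^{3kT+1}.$$
This is the second bound. ∎
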